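# Usage and Distillation in Over-Realized Dictionary Learning: Recounting Matches the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictionary trained with more atoms than the generating model must eventually be cut down, and a simple rule is to keep the most used atoms. This work asks whether usage counts can match an oracle that knows the ground truth when nothing is assumed about the extra atoms. Counting once does not suffice: it can lose half of the true atoms even if every candidate is arbitrarily close to one of them. Deleting one atom at a time and recounting, at less than twice the cost, satisfies an oracle inequality with leading constant one. The inequality holds simultaneously for all over-realized dictionaries that cover the true atoms, including those fitted to the same samples. For Gaussian coefficients and random dictionaries, the remainder is of order $k/d+kp'/p^2+kp'/n$ up to logarithms. Here $k$ is the sparsity, $d$ the dimension, $n$ the sample size, and $p$ and $p'$ the true and over-realized sizes. Once $k$ and $p'/p$ are at least logarithmic, no schedule of pruning by usage improves any of the three terms by more than logarithmic factors.

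## 1 Introduction

Sparse models describe a signal $x\in\mathbb R^d$ as a combination of $k$ out of $p$ atoms, and dictionary learning estimates those atoms from $n$ samples. Sulam, You and Zhu (2020) found that recovery often improves when the estimate is allowed $p'>p$ atoms. They then *distill* this over-realized model by retaining the $p$ atoms that the training samples use most often. In their experiments, the selection largely agrees with that of an oracle which picks the atoms nearest to the ground truth.

Their guarantee concerns one sample at a time. If the spurious atoms are nearly orthogonal to the true ones, every sample selects an atom close to the truth. This leaves two difficulties. Training need not produce spurious atoms of that kind. Moreover, several good copies of an atom share its samples, so all of them may be discarded together.

Our first question is therefore: *can usage counts match the oracle, whatever the extra atoms are?* We show that a single count cannot, and neither can $o(p)$ successive counts. The answer becomes positive if one recounts after every deletion. An accurate atom may still be deleted in favor of slightly worse neighbors, which may in turn give way to worse ones. Our main task is to show that this drift stays small for most atoms.

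The second question is: *can a model be too large to distill?* For Gaussian coefficients and at least logarithmic sparsity, the critical size is $\min\{n,p^2\}/k$, up to logarithmic factors. Beyond it, a dictionary can contain every true atom exactly while none of them is ever used.

Earlier work treats related problems. Garfinkle and Hillar (2016) and Peng, Kleinberg and Garg (2026) study when a dictionary of the wrong size contains true atoms, whereas we study how to select them. Dasgupta and Schulman (2007) prune mixture components using both weights and distances, and Pali and Schnass (2018) combine usage-based pruning with the merging of coherent atoms. Awasthi and Vijayaraghavan (2018) test candidate atoms individually through their correlations with the data. The closest analysis of repeated pruning that we know is by Diakonikolas et al. (2023), who remove cluster centers with small Voronoi cells after a convex program has discarded the spurious ones. No such preliminary filter is used here.

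Recounting is itself an old idea. It is instant-runoff voting, whose resistance to cloned candidates is classical (Tideman, 1987). Our use of concentric shells and a harmonic sum is in the spirit of the logarithmic distortion bound of Skowron and Elkind (2017). That bound is multiplicative and concerns one winner, while recovery requires small additive errors for $p$ winners.

**Overview.** Section 2 fixes the model. Section 3 shows why batch pruning fails and presents the oracle inequality. Section 4 gives the matching lower bound, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal D_p$ be the set of $d\times p$ matrices with unit columns. The ground truth $D_0\in\mathcal D_p$ has atoms $D_1,\dots,D_p$, and $D_S$ is the submatrix indexed by $S$. We observe $n$ independent samples $x=D_0\gamma$. The support of $\gamma$ is a uniformly random $k$-subset of $[p]$, with $k\ge2$, and its nonzero entries are i.i.d. from a symmetric continuous law. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a failure probability $\delta\in(0,1)$, put $\Lambda=\log(3np'/\delta)$.

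**Recovery.** For a dictionary $U$ of any size, define
$$r_i(U)=\min_{u\in U}\min_{\pm}\|D_i\pm u\|,\qquad d(D_0,U)=\frac1p\sum_{i=1}^p r_i(U)^2 .$$
The latter is the distance of Sulam et al. Given $\tilde D\in\mathcal D_{p'}$, the oracle keeps a nearest atom to each $D_i$. Its error is $d(D_0,\tilde D)$, and no selection does better.

**Usage.** A sample *votes* for the atom $u\in U$ maximizing $|\langle u,x\rangle|$, with ties going to the lowest index. The *usage* of an atom is its number of votes. This is the one-step pursuit analyzed in Theorem 4.1 of Sulam et al. Deleting other atoms never decreases an atom's usage.

A *schedule* with $R$ counts is a sequence $p'=m_0>m_1>\dots>m_R=p$. Round $t$ counts the votes and keeps the $m_t$ most used atoms, breaking ties arbitrarily. The original rule has $R=1$. *Recounting* is the schedule that deletes one atom per round.

When $m$ atoms remain, the least used one has at most $n/m$ voters, and only these need reassignment. Each deletion thus costs fewer than $n$ inner products. Recounting costs fewer than $2np'$ in total, against $np'$ for one count.

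**Model parameters.** Throughout, we assume that for some integer $s\ge k$,
$$\max_{i\ne j}|\langle D_i,D_j\rangle|\le\tfrac12,\qquad \|D_S\|^2\le2\quad\text{whenever }|S|\le s. \tag{1}$$
Votes are invariant to scaling, so we write $g=\gamma/\|\gamma\|_\infty$ and $z=D_0g$. The *leaders* of a sample are the indices in $N=\{j:|g_j|\ge1-\kappa\}$. The margin $\kappa\in(0,1/10]$ and a second parameter $\omega\in[1/k,1]$ are chosen so that
$$\mathbb E|N|\le1.05,\qquad \mathbb P\big(|\langle w,z\rangle|\ge1-\kappa\ \big|\ \operatorname{supp}\gamma=S\big)\le\omega \tag{2}$$
for all $|S|=k$ and $\|w\|\le1$. This is always possible: take $\omega=1$ and, by continuity of the law, $\kappa$ small enough.

Some margin is necessary. If $D_0=[e_1,\dots,e_p]$ and the coefficients are $\pm1$, tilting $e_1$ slightly toward $e_{p+1}$ deprives it of every vote.

## 3 Pruning by usage

We begin with an example that has no spurious atoms at all.

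**Proposition 3.1.** *Let $D_0=[e_1,\dots,e_p]\in\mathbb R^{(p+1)\times p}$, let the coefficients be Gaussian, and let $\epsilon\in(0,1)$. There is $\tilde D\in\mathcal D_{2p}$, consisting of two atoms within distance $\epsilon$ of each true atom, with the following property. With probability tending to one as $n\to\infty$, every schedule with $R$ counts deletes both copies of at least $(p-R)/2$ true atoms, and its output satisfies*
$$d(D_0,\hat D)\ge(1-\epsilon)(1-R/p).$$

Thus, even when every sample votes for an accurate atom, one count can lose essentially half of the model. The bound vanishes only at $R=p$, which is recounting.

### 3.1 Recovery guarantees via recounting

Assign to each unit vector $u$ a *class* $\operatorname{cl}(u)$, an index maximizing $|\langle u,D_j\rangle|$. Choose the sign of $u$ so that this correlation is nonnegative, and let $r(u)=\|u-D_{\operatorname{cl}(u)}\|$ be its *radius*.

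A sample is *$\nu$-faithful* for $\tilde D$ if the following holds for every sub-dictionary $U\subseteq\tilde D$ that has $r_j(U)\le\sqrt\kappa/2$ for all $j\in N$. The sample's vote in $U$ goes to an atom $u$ with
$$\operatorname{cl}(u)\in N,\qquad r(u)\le r_{\operatorname{cl}(u)}(U)+\nu .$$
The data are *balanced* if, for each $i$, at least $0.9\,n/p$ samples have $N=\{i\}$ and at most $1.1\,n/p$ have $i\in N$. Finally, let
$$\beta=\frac1p\,\#\{i:r_i(\tilde D)>\sqrt\kappa/4\}$$
be the fraction of true atoms that $\tilde D$ fails to cover. The following deterministic lemma controls the drift.

**Lemma 3.2.** *Let $H=\sum_{m\le p'}1/m$, $M=\lceil3H\rceil$, $0<\Delta\le\sqrt\kappa/4$ and $\nu=\Delta/(2M)$. Suppose the data are balanced and at most $\xi n/p$ samples are not $\nu$-faithful. Then the output $\hat D$ of recounting satisfies*
$$\#\{i:r_i(\hat D)>r_i(\tilde D)+\Delta\}\le7\beta p+70\xi .$$

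Bounding the number of unfaithful samples uniformly over $\tilde D$ gives our main result.

**Theorem 3.3.** *Assume (1) and (2), and set*
$$\eta=\frac ks+\frac{\omega k^2p'}{p^2}+\frac{kp'}n .$$
*With probability at least $1-\delta$, simultaneously for all $\tilde D\in\mathcal D_{p'}$, recounting returns $\hat D\in\mathcal D_p$ with*
$$\frac1p\sum_{i=1}^p\big(r_i(\hat D)-r_i(\tilde D)\big)^2\le15\beta+C\Lambda^2(\Lambda+\kappa^{-1})^2\,\eta .$$

**Corollary 3.4.** *Suppose also that the coefficients are Gaussian and $\|D_S\|^2\le1+1/\log k$ for $|S|=k$. Put*
$$\mathcal E=C\Lambda^5\Big(\frac ks+\frac{kp'}{p^2}+\frac{kp'}n\Big).$$
*With probability at least $1-\delta$, for every $\tilde D\in\mathcal D_{p'}$,*
$$d(D_0,\hat D)\le C\log(2k)\,d(D_0,\tilde D)+2\mathcal E .$$
*On the same event, if $r_i(\tilde D)\le1/(40\sqrt{\log2k})$ for all $i$, then*
$$\sqrt{d(D_0,\hat D)}\le\sqrt{d(D_0,\tilde D)}+\sqrt{\mathcal E}.$$

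The extra atoms enter only through their number. They may be duplicates, mixtures of true atoms, or vectors chosen by an adversary who has seen the data.

For comparison, Theorem 4.1 of Sulam et al. requires three quantities to be $O(1/k)$: the distances $r_i(\tilde D)$, the coherence of $D_0$, and the coherence between $D_0$ and the spurious atoms. For $p\ge2d$, this forces $k=O(\sqrt d)$. Corollary 3.4 allows distances of order $1/\sqrt{\log k}$, and it allows nearly linear sparsity. Indeed, independent uniformly random atoms with $d\ge C\log p$ satisfy
$$\|D_S\|\le1+C\sqrt{|S|\log(p)/d}\quad\text{for all }S$$
with probability at least $1-1/p$, by the standard restricted isometry estimate (see Candès and Tao, 2005). The hypotheses then hold with $s\asymp d/\log p$ whenever $k\le cd/\log^3p$.

We sketch the argument, which is given in Appendix B. For a class to drift by $\Delta$, its voters must pass through $M$ disjoint shells of deleted atoms. However, the least used of $m$ atoms holds at most a $1/m$ share of their votes. The total number of transferred votes is therefore bounded by a harmonic sum, and few classes can afford $M\ge3H$ shells. To bound the unfaithful samples, we estimate their probability for a fixed atom, and then replace each data-dependent atom by a vector determined by a few samples.

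## 4 Distilling very large models

We now show that each term of the remainder is a limitation of usage itself. Let $\tilde D^+$ denote the atoms of $\tilde D$ that receive at least one vote in the first count.

**Theorem 4.1.** *Let $D_0$ be any dictionary satisfying (1), and let the coefficients be Gaussian. Suppose $k\ge C\Lambda$, $p'\ge Cp\Lambda$ and $n\ge p$. With probability at least $1-\delta$, there is $\tilde D\in\mathcal D_{p'}$ containing every atom of $D_0$ such that the output $\hat D$ of every schedule satisfies*
$$d(D_0,\hat D)\ge d(D_0,\tilde D^+)\ge\frac c{\Lambda^3}\min\Big\{1,\ \frac kd+\frac{kp'}{p^2}+\frac{kp'}n\Big\}.$$

The oracle error here is zero. The construction surrounds a true atom with perturbations, one of which is preferred by each of its voters. The three terms come from perturbing toward generic directions, toward other true atoms, and toward small groups of samples.

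For the random dictionaries of Section 3.1, in the range of Theorem 4.1, the two bounds meet. Up to powers of $\Lambda$,
$$\min_{\text{schedules}}\ \sup_{\tilde D\in\mathcal D_{p'},\ \tilde D\supseteq D_0}d(D_0,\hat D)\ \asymp\ \min\Big\{1,\ \frac kd+\frac{kp'}{\min\{n,p^2\}}\Big\},$$
and recounting attains this rate. It needs no tuning parameter other than the target size $p$.

## 5 Final Remarks

Usage counts can reproduce the oracle's accuracy without assumptions on the extra atoms, provided they are refreshed after each deletion. The extent to which they can is governed by $kp'/\min\{n,p^2\}$.

Several limitations remain. The constants and logarithms are not optimized, and the bounds are not numerically informative for small dictionaries. The lower bound applies to pruning by usage, not to all estimators, and it does not cover constant sparsity. We have also treated only noiseless data and one vote per sample. It is open whether the same guarantee holds when usage is measured by a full $k$-step pursuit, where the error in one atom influences which copy of another is selected.

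# Appendix

## A Pruning in Batches

**Proof of Proposition 3.1.** Choose $1>\alpha_1>\dots>\alpha_p$ close to one, and let $w_i=\sum_{j\in[p]\setminus\{i\}}e_j$. Define
$$u_i^\pm=\frac{\alpha_ie_i+\sqrt{1-\alpha_i^2}\,e_{p+1}\pm\tau w_i}{\sqrt{1+\tau^2(p-1)}},$$
listed in increasing order of $i$. For small $\tau>0$, both atoms are within $\epsilon$ of $e_i$.

Fix a nonempty subset $U$ of these atoms, and let $K$ be the set of classes present. Call a class *intact* if both copies are present. If the support of a sample misses $K$, all scores tie and its vote goes to class $\min K$. Otherwise, almost surely, for all small $\tau$ its vote goes to the class $i\in K$ maximizing $\alpha_i|\gamma_i|$. Let $q_i$ be the probability of this last outcome. If $i$ is intact, the sign of $\gamma_i\langle w_i,x\rangle$ selects the copy, so each copy receives $q_i/2$.

For $i<j$ in $K$ we have $q_i>q_j$. Indeed, swapping $\gamma_i$ and $\gamma_j$ preserves the law and maps the event that $j$ wins into the event that $i$ wins. Its image misses the event of positive probability on which $|\gamma_i|$ and $|\gamma_j|$ are nearly equal and dominate the other entries.

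There are finitely many $U$. By dominated convergence and the law of large numbers, we can fix $\tau\le\epsilon$ so that the following holds with probability tending to one. For every $U$ and all intact classes $i<j$, both copies of $i$ are used strictly more than both copies of $j$.

Each round therefore turns at most one intact class into a class with one copy. Let $n_0,n_1,n_2$ count the classes left with zero, one and two copies. Then $n_1\le R$ and $n_0+n_1+n_2=p=n_1+2n_2$, so $n_0\ge(p-R)/2$. Each lost class has $r_i(\hat D)^2\ge2-2\tau$. ∎

## B Recovery Guarantees

By (1), the squared correlations of a unit vector with two distinct true atoms sum to at most $3/2$. Hence
$$j\ne\operatorname{cl}(u)\quad\Longrightarrow\quad|\langle u,D_j\rangle|\le\sqrt3/2\ \text{ and }\ \min_\pm\|u\pm D_j\|>1/2. \tag{3}$$
In particular, if $r_i(U)\le1/2$, this distance is attained by an atom of class $i$.

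### B.1 Proof of Lemma 3.2

Measure all sample counts, including usage, in units of $n/p$. Let $\tilde D=U_0\supset U_1\supset\cdots$ be the successive dictionaries. Let $T$ be the first time at which either $|U_T|=p$ or every atom has usage at least $0.8$.

Let $A$ consist of the indices $i$ for which $r_i(U_0)>\sqrt\kappa/4$, or for which the faithful samples with $N=\{i\}$ have mass below $0.8$. Balance gives $|A|\le\beta p+10\xi$. Put
$$B=\{i\notin A:r_i(U_T)>r_i(U_0)+\Delta\}.$$
Call a sample *stray* if it is unfaithful or $N$ meets $A\cup B$. The stray mass $\sigma$ satisfies
$$\sigma\le\xi+1.1(|A|+|B|). \tag{4}$$
For $j\notin A\cup B$ and $t\le T$, we have $r_j(U_t)\le\sqrt\kappa/2$. Up to time $T$, every non-stray sample thus votes in one of its leading classes, and in particular outside $B$.

The *weight* of a deleted atom is its usage at deletion. Let $W$ be the total weight of the atoms in $U_0\setminus U_T$ whose class is in $B$.

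**Upper bound on $W$.** Suppose such an atom is deleted while $m$ atoms with classes in $B$ remain. Their total usage is at most $\sigma$, so its weight is at most $\sigma/m$. Each value of $m$ occurs at most once, and $W\le\sigma H$.

**Lower bound on $W$.** Fix $i\in B$ and write $\rho_t=r_i(U_t)$. Whenever $t<T$ and $\rho_t\le\rho_0+\Delta$, the faithful samples with $N=\{i\}$ vote in the shell
$$Z_t=\{u\in U_t:\operatorname{cl}(u)=i,\ \rho_t\le r(u)\le\rho_t+\nu\}.$$
This shell has total usage at least $0.8$. The next deleted atom has usage below $0.8$, so some atom of $Z_t$ survives, and $\rho_{t+1}\le\rho_t+\nu$.

Since $\rho_T>\rho_0+2M\nu$, for each $a=0,\dots,M-1$ there is a time $t_a<T$ with
$$2a\nu\le\rho_{t_a}-\rho_0<(2a+1)\nu .$$
The shells $Z_{t_a}$ are disjoint, and all their atoms have radius below $\rho_T$. These atoms are therefore absent from $U_T$. Usage cannot decrease before deletion, so each shell contributes at least $0.8$ to $W$. Summing over $i\in B$ gives $W\ge0.8M|B|\ge2.4H|B|$.

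The two bounds and (4) yield $|B|\le\xi+|A|$.

**The remaining deletions.** Suppose $|U_T|>p$, and let $n_i$ be the number of its atoms in class $i$. This class receives mass at least $0.8n_i$, of which at most $1.1$ is non-stray. For $n_i\ge2$, its stray mass is at least $0.8n_i-1.1\ge(n_i-1)/2$. Hence $|U_T|-p\le2\sigma$.

Every $i\notin A\cup B$ has an atom of its own class in $U_T$ with radius at most $r_i(U_0)+\Delta$. At most $2\sigma$ of these atoms are deleted later. The number of exceptional indices is therefore at most
$$|A|+|B|+2\sigma\le6.4|A|+5.2\xi\le7\beta p+70\xi.\qquad∎$$

### B.2 Counting unfaithful samples

For a sample, write $y^i=z-g_iD_i$.

**Lemma B.1.** *Let $0<\nu\le\sqrt\kappa/4$. A sample is $\nu$-faithful if:*

1. *$|\langle D_i,y^i\rangle|\le\kappa/8$ for every $i\in N$;*
2. *$|\langle u-D_i,y^i\rangle|\le\nu r(u)/3$ for every $u\in\tilde D$ of class $i\in N$;*
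3. *$|\langle u,z\rangle|<1-\kappa/2$ for every $u\in\tilde D$ whose class is not in $N$.*

*Proof.* Let $u$ have class $i\in N$, and change the sign of the sample so that $g_i>0$. Then
$$\langle u,z\rangle=g_i\big(1-r(u)^2/2\big)+\langle D_i,y^i\rangle+\langle u-D_i,y^i\rangle. \tag{5}$$
Since $r(u)\le\sqrt2$, conditions 1 and 2 show that this exceeds $-1/2$.

Let $U$ be as in the definition of faithfulness. Apply (5) to an index with $|g_i|=1$ and its nearest atom in $U$. That atom scores at least $1-\kappa/8-\kappa/8-\kappa/24>1-\kappa/2$. By condition 3, the winner $u$ has some class $i\in N$, and its inner product in (5) must be positive.

Compare $u$ with the atom $u'$ attaining $r_i(U)$. By (5),
$$\tfrac12g_i\big(r(u)^2-r(u')^2\big)\le\tfrac13\nu\big(r(u)+r(u')\big).$$
As $g_i\ge0.9$, this gives $r(u)\le r(u')+\nu$. ∎

**Lemma B.2.** *Fix $\|w\|\le1$ and $i\in[p]$. For $\tau>0$,*
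$$\mathbb P\big(i\in N,\ |\langle w,y^i\rangle|>\tau\big)\le\frac{1.05}p\Big(\frac{8k}{p\tau^2}+2e^{-s\tau^2/(16k)}\Big). \tag{6}$$
*If also $|\langle w,D_j\rangle|\le0.9$ for all $j\ne i$, then*
$$\mathbb P\big(i\notin N,\ |\langle w,z\rangle|\ge1-\tfrac58\kappa\big)\le\frac{C\omega k^2\log^2(ek)}{\kappa^2p^2}+2e^{-s\kappa^2/(256k)}. \tag{7}$$

*Proof.* Put $a_j=\langle w,D_j\rangle$, and let $I$ index the $\min\{s,p\}$ largest $|a_j|$. By (1), $\sum_{j\in I}a_j^2\le2$, and $a_j^2\le2/s$ outside $I$.

The magnitudes $|g_j|$ determine $N$, and conditionally on them the signs are independent and uniform. By Hoeffding's inequality, any fixed sub-sum of $\sum_{j\notin I}a_jg_j$ exceeds $h$ in absolute value with conditional probability at most
$$2e^{-sh^2/(4k)}. \tag{8}$$

For (6), exchangeability gives $\mathbb E[g_j^2\mid i\in N]\le(k-1)/(p-1)\le k/p$ for $j\ne i$. Given $i\in N$, the sum over $I\setminus\{i\}$ thus has second moment at most $2k/p$. Apply Chebyshev's inequality and (8), each at level $\tau/2$, and use $\mathbb P(i\in N)\le1.05/p$.

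For (7), apply (8) at level $\kappa/8$. On the remaining part $E$ of the event, the variables $X_j=a_jg_j$, $j\in I$, satisfy
$$\max_j|X_j|\le1-\kappa,\qquad\Big|\sum_jX_j\Big|\ge1-\tfrac34\kappa .$$
Set $V=\sum_jX_j^2$, $Y=\sum_{j\ne l}X_jX_l$ and $Q=\sum_{j\ne l}X_j^2X_l^2$. On $E$ we have $V^2\le(1-\kappa)^2V+Q$. Since $(1-\kappa)^2\ge1/2$, this implies $V\le(1-\kappa)^2+2Q$. Consequently
$$Y+2Q\ge(1-\tfrac34\kappa)^2-(1-\kappa)^2\ge0.45\kappa\quad\text{on }E.$$

Condition on the support $S$, and let $q_S=\sum_{j\ne l\in S\cap I}a_j^2a_l^2$, so that $Q\le q_S$. By (2), $\mathbb P(E\mid S)\le\omega$. If $q_S\ge\kappa/10$, this is at most $10\omega q_S/\kappa$. Otherwise $Y\ge\kappa/4$ on $E$.

Bonami's inequality states that a degree-two polynomial in independent uniform signs satisfies $\|Y\|_{2b}\le(2b-1)\|Y\|_2$ for $b\ge1$ (O'Donnell, 2014, Theorem 9.21). Given the magnitudes, $\|Y\|_2^2=2Q\le2q_S$. Take $b=\log(ek)$, so that $\omega^{-1/b}\le e$. Hölder's inequality gives
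$$\mathbb P(E\mid S)\le\frac{16}{\kappa^2}\mathbb E[1_EY^2\mid S]\le\frac{16}{\kappa^2}\,\omega^{1-1/b}(2b)^2\,2q_S\le\frac{C\omega b^2q_S}{\kappa^2}.$$
The last bound therefore holds in both cases. Finally, $\mathbb Eq_S\le4k^2/p^2$. ∎

**Lemma B.3.** *Fix $0<\nu\le\sqrt\kappa/4$. With probability at least $1-\delta/(4n)$, for every $\tilde D\in\mathcal D_{p'}$, the fraction of samples that are not $\nu$-faithful is at most $C\eta(\Lambda/\nu^2+\Lambda^2/\kappa^2)$.*

*Proof.* We may assume $s\tau^2\ge64k\Lambda$ for both $\tau\in\{\nu/3,\kappa/8\}$. Otherwise the claimed bound exceeds one, because $\eta\ge k/s$.

We use a perceptron form of sample compression (cf. Littlestone and Warmuth, 1986; Zhang, 2002). The vectors $\pm z_1,\dots,\pm z_n,\pm D_1,\dots,\pm D_p$ have squared norm at most $2k$. Fix $\epsilon\in(0,1]$ and a unit vector $v$, and start from $w=0$. While some listed vector $y$ has $\langle v-w,y\rangle>\epsilon$, replace $w$ by the projection of $w+\epsilon y/(2k)$ onto the unit ball.

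Each step reduces $\|v-w\|^2$ by at least $\epsilon^2/(2k)$. After at most $L=2k/\epsilon^2$ steps,
$$|\langle v-w,z_\ell\rangle|\le\epsilon,\qquad|\langle v-w,D_j\rangle|\le\epsilon\qquad\text{for all }\ell,j. \tag{9}$$
The output is specified by one of at most $(2n+2p+1)^L$ words of signed indices. For a fixed word, $w$ depends on at most $L$ samples and is independent of the others.

Let $E(w,i)$ be events for one sample, each of probability at most $P$. Conditionally on the samples in a fixed word, the number $X$ of other samples in $E(w,i)$ satisfies $\mathbb Ee^X\le e^{2nP}$. Markov's inequality and a union bound show that, with probability at least $1-\delta/(12n)$, for every word and every $i$, at most
$$2nP+Ck\Lambda/\epsilon^2 \tag{10}$$
samples lie in $E(w,i)$. We apply this three times.

For each $\tau\in\{\nu/3,\kappa/8\}$, use $\epsilon=\tau/4$ and the event in (6) at level $\tau/2$. By (9), $|\langle v-w,y^i\rangle|\le\tau/2$ on every sample. Since $ne^{-\Lambda}\le1$, for every unit $v$ and every $i$, at most
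$$C\tau^{-2}\big(nk/p^2+k\Lambda\big)$$
samples have $i\in N$ and $|\langle v,y^i\rangle|>\tau$. With $v=D_i$, this bounds the violations of condition 1 in Lemma B.1. With $v=(u-D_i)/r(u)$, it bounds those of condition 2, which is automatic if $r(u)=0$.

For condition 3, use $\epsilon=\kappa/8$ and the event in (7), declared empty if $w$ fails its hypothesis. Take $v=u$ and $i=\operatorname{cl}(u)$. By (3) and (9), $|\langle w,D_j\rangle|\le\sqrt3/2+1/80<0.9$ for $j\ne i$. Every sample violating condition 3 at $u$ thus belongs to $E(w,i)$. By (10), there are at most
$$C\kappa^{-2}\big(n\omega k^2\Lambda^2/p^2+k\Lambda\big)$$
such samples. Sum over the $p$ true atoms and the $p'$ candidates, divide by $n$, and use $\omega k\ge1$. ∎

### B.3 Proof of Theorem 3.3

By (2) and symmetry, $\mathbb P(N=\{i\})\ge0.95/p$ and $\mathbb P(i\in N)\le1.05/p$. Chernoff's bound shows that the data are balanced with probability at least $1-2pe^{-cn/p}$. This is at least $1-\delta/2$ if $n\ge Cp\Lambda$. For smaller $n$ the theorem is trivial, since its left side is at most $2$ and $\eta\ge p/n$.

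Let $\Delta_j=2^{-j}\sqrt\kappa/4$ for $0\le j\le J=\lceil\log_2n\rceil$. Apply Lemma B.3 at each $\nu=\Delta_j/(2M)$. The total failure probability of these applications is at most $\delta/2$.

Write $h_i=r_i(\hat D)-r_i(\tilde D)\in[0,\sqrt2]$. Since $M\le C\Lambda$, Lemma 3.2 gives
$$\frac1p\#\{i:h_i>\Delta_j\}\le7\beta+C\eta\Big(\frac{\Lambda^3}{\Delta_j^2}+\frac{\Lambda^2}{\kappa^2}\Big).$$
Now average over $i$ the inequality
$$h_i^2\le\Delta_J^2+2\cdot1_{\{h_i>\Delta_0\}}+\sum_{j=1}^J4\Delta_j^2\,1_{\{h_i>\Delta_j\}}.$$
We have $\Delta_J^2\le\eta$, $\sum_{j\ge1}4\Delta_j^2\le0.01$ and $J\le C\Lambda$. The average is therefore at most $15\beta+C\eta(\Lambda^4+\Lambda^3/\kappa+\Lambda^2/\kappa^2)$. ∎

### B.4 Proof of Corollary 3.4

Take $\kappa=1/(100\log2k)$, and let $G_1,\dots,G_k$ be independent standard Gaussians with density $\phi$. The density of $G_1/(1-\kappa)$ is at most $e^{\kappa t^2}\phi(t)$. By symmetry and Jensen's inequality,
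$$\mathbb E|N|=k\,\mathbb P\Big(\frac{|G_1|}{1-\kappa}\ge\max_{j\ge2}|G_j|\Big)\le\mathbb Ee^{\kappa\max_jG_j^2}\le\big(k\,\mathbb Ee^{G_1^2/4}\big)^{4\kappa}\le e^{0.04}<1.05 .$$

Next choose $t$ with $\mathbb P(|G_1|>t)=(\log k)/k$. Then $t^2\le2\log2k$ and $\mathbb P(\max_j|G_j|\le t)\le1/k$. Given the support, $\langle w,x\rangle$ is Gaussian with variance at most $1+1/\log k$. The probability in (2) is thus at most
$$\frac1k+\mathbb P(|G_1|\ge\lambda t),\qquad\lambda=\frac{1-\kappa}{\sqrt{1+1/\log k}} .$$
The hazard rate of $|G_1|$ is at most $1+t$ on $[0,t]$, and $(1-\lambda)t(1+t)\le C$. Hence $\mathbb P(|G_1|\ge\lambda t)\le C(\log k)/k$, and we may take $\omega=\min\{1,C(\log k)/k\}$.

Theorem 3.3 and the triangle inequality now give
$$\sqrt{d(D_0,\hat D)}\le\sqrt{d(D_0,\tilde D)}+\sqrt{15\beta+\mathcal E}.$$
For the first claim, use $\beta\le16\,d(D_0,\tilde D)/\kappa$. In the second, $\beta=0$. ∎

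## C Limits of Pruning by Usage

**Proof of Theorem 4.1.** We may take the coefficients to have unit variance. With probability at least $1-\delta$, every sample satisfies
$$\max_j|\langle D_j,x\rangle|\le2\sqrt\Lambda,\qquad\|\gamma\|^2\le2k,\qquad\|x\|^2\ge3k/4. \tag{11}$$
The first bound holds because, given the support, each correlation is Gaussian with variance at most $2$. Both squared norms are conditionally of the form $\sum_j\lambda_jG_j^2$, with $0\le\lambda_j\le2$ and $\sum_j\lambda_j=k$. Such a sum deviates from $k$ in a specified direction by more than $2\sqrt{2k\Lambda}+4\Lambda$ with probability at most $e^{-\Lambda}$ (Laurent and Massart, 2000, Lemma 1). Since $k\ge C\Lambda$, a union bound gives (11).

**The base dictionary.** Start with $D_0$, followed by the first $p$ samples, normalized. These samples are almost surely pairwise non-parallel, and each votes for an atom parallel to itself. Thus $|\tilde D^+|\ge p$, whatever we add. By (11), the normalized samples are at distance at least $1$ from every $\pm D_i$.

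Every schedule returns a subset of $\tilde D^+$. Indeed, deleting unused atoms changes no count, and the first round that deletes a used atom deletes all remaining unused ones. If no used atom is ever deleted, the used atoms fill the output.

**Depriving an atom of its votes.** Let $\mathcal V_i$ be the samples that vote for $D_i$ in $D_0$. Only these can vote for it in $\tilde D$. For $x\in\mathcal V_i$, put $y=x-\langle D_i,x\rangle D_i$, so that $\|y\|^2\ge k/2$ by (11).

A set of unit directions orthogonal to $D_i$ *covers $\mathcal V_i$ at level $h>0$* if each such $y$ has $|\langle w,y\rangle|\ge h$ for some direction $w$ in the set. Given a cover, add for each direction the two atoms
$$\frac{D_i\pm\theta w}{\sqrt{1+\theta^2}},\qquad\theta=\min\Big\{\frac h{2\sqrt\Lambda},\frac12\Big\}.$$
With $a=|\langle D_i,x\rangle|\le2\sqrt\Lambda$, we have $a\sqrt{1+\theta^2}\le a+\theta h/2<a+\theta h$. Every sample in $\mathcal V_i$ therefore strictly prefers an added atom, and $D_i$ is unused.

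The added atoms are at distance at least $\theta/2$ from $\pm D_i$. Their squared correlation with $D_i$ is at least $4/5$, so by (3) they have class $i$ and are more than $1/2$ away from all other true atoms. Each index treated in this way thus has
$$r_i(\tilde D^+)\ge\theta/2. \tag{12}$$
There is room for $p'/4$ directions in total. Any remaining columns are filled with copies of the first normalized sample.

**Three covers.** If a random direction covers each sample with probability at least $\alpha$, then $\lceil\Lambda/\alpha\rceil$ independent draws cover all of them with positive probability.

For a uniform unit vector $w$ in a $q$-dimensional subspace containing $y$, we have $\mathbb E\langle w,y\rangle^2=\|y\|^2/q$ and $\mathbb E\langle w,y\rangle^4\le3\|y\|^4/q^2$. The Paley–Zygmund inequality gives $|\langle w,y\rangle|\ge\sqrt{k/(4q)}$ with probability at least $1/12$.

*(a) Generic directions.* Take the subspace $D_i^\perp$. Then $C\Lambda$ directions cover $\mathcal V_i$ at level $\sqrt{k/(4d)}$. Since $p'\ge Cp\Lambda$, we can treat every index, and (12) gives
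$$d(D_0,\tilde D^+)\ge c\min\{1,k/(d\Lambda)\}.$$

*(b) Directions toward true atoms.* For a sample in $\mathcal V_i$ with support $S$, Cauchy–Schwarz gives
$$\sum_{j\in S}\langle D_j,y\rangle^2\ge\frac{\langle x,y\rangle^2}{\|\gamma\|^2}=\frac{\|y\|^4}{\|\gamma\|^2}\ge\frac k8 .$$
Each term is at most $16\Lambda$ by (11). At least $k/(256\Lambda)$ indices $j\ne i$ therefore have $|\langle D_j,y\rangle|\ge1/4$. Projecting $D_j$ onto $D_i^\perp$ and normalizing can only increase this absolute correlation. Drawing $j\ne i$ uniformly, we obtain a cover at level $1/4$ with $Cp\Lambda^2/k$ directions.

*(c) Directions toward samples.* Split $\mathcal V_i$ into $\lceil|\mathcal V_i|/k\rceil$ groups of at most $k$ samples, and use the span of the vectors $y$ in each group. This covers $\mathcal V_i$ at level $1/4$ with $C\Lambda(|\mathcal V_i|/k+1)$ directions.

The $m$ smallest sets $\mathcal V_i$ have average size at most $n/p$. The cheaper of (b) and (c) treats them with at most $mK$ directions, where
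$$K=C\Lambda^2\min\Big\{\frac pk,\ \frac n{pk}+1\Big\}.$$
The assumptions ensure $K\le p'/4$. We can therefore take $m=\min\{p,\lfloor p'/(4K)\rfloor\}\ge\min\{p,p'/(8K)\}$. Here $\theta=1/(8\sqrt\Lambda)$, so (12) gives
$$d(D_0,\tilde D^+)\ge\frac{cm}{p\Lambda}\ge\frac c{\Lambda^3}\min\Big\{1,\ \max\Big(\frac{kp'}{p^2},\frac{kp'}n\Big)\Big\}.$$
Choosing whichever of this construction and (a) has the larger error proves the theorem. ∎
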